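# Matching Minimax Lower Bounds for Sensitivity-Based Distributed Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how much can be gained over sensitivity-based distributed optimal control when accuracy is required at every agent of every network. We fix any finite collection of nonlinear agent models and couplings and consider all networks built from it, of any degree, whose symmetric link weights sum to less than one at each agent. The states are assumed bounded, and the central optimum and the solutions of the local optimality conditions are assumed unique. After any number of communication steps, the worst-case error of the undamped algorithm is then at most twice that of the best distributed algorithm. Here the algorithm starts from a nominal optimum, solves its local problems exactly, and evaluates the sensitivities at the agent's current state. The factor two is sharp. It drops to one for unconstrained convex linear-quadratic problems with symmetric sets of initial states. If, in addition, the couplings have no own-state terms and convergence is uniformly linear, bounding the degree by $\Delta$ improves the best possible convergence factor by only $O(\Delta^{-1/2})$.**

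***Index Terms*—Communication complexity, distributed optimal control, lower bounds, multi-agent systems, nonlinear systems.**

## I. Introduction

In cooperative distributed model predictive control (DMPC), a network of agents solves an optimal control problem (OCP) at each sampling instant, and communication often dominates the time this takes. Pierer von Esch, Völz, and Graichen [1] analyze an economical method for nonlinear neighbor-affine systems. Each agent adds its neighbors' first-order sensitivities to its cost, solves the resulting OCP, and sends its trajectories once per iteration. They prove linear convergence below a conservative bound on the horizon and observe that damping admits longer horizons. Subsequent work covers closed-loop stability [2], asynchronous execution [3], nonconvex programs [4], and modified updates for strong coupling [5]. It leaves open whether the convergence rate and the horizon restriction belong to the method or to the problem.

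Existing complexity results do not decide this. The lower bounds in [6] and [7] use specially designed convex functions and, for multiple rounds, restrict the form of the updates. They do not apply to a prescribed type of plant. Exponential decay of sensitivity [8] gives upper bounds on the information an agent needs, and leads to near-optimal local controllers on graphs of subexponential growth [9], [10]. It does not identify a best algorithm.

This contribution proves a lower bound that adapts to the plant. The agent models and couplings are prescribed, and only the graph, its normalized weights, and the initial states vary. Competing algorithms may know the whole model, send arbitrary messages to their neighbors, and compute without limit. Under boundedness and uniqueness assumptions, none of them has less than half the worst-case error of the sensitivity-based iteration of Section III-A, at any number of steps. The assumptions hold for smooth nonlinear systems on short horizons and for linear systems with convex costs on all horizons. To our knowledge, no comparable result is available for any distributed OCP method. The error is the maximum over agents and networks. No optimality is claimed on an individual network or for averaged errors.

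The proof shows that each iterate is a limit of exact optimal trajectories of larger networks made of the same components. The closest earlier idea is the computation tree, on which belief propagation and min-sum iterates are exact [11], [12], and which links their convergence to the decay of boundary influence [13]. Those methods exchange functions. Our additional step is to split each link into many weak links, as in a mean-field limit, after which state, control, and adjoint trajectories carry all relevant information. We then use the standard indistinguishability argument of distributed computing [14] and the factor-two principle for interpolatory algorithms [15].

Section II defines the networks and the minimax error. Section III proves the lower bounds, Section IV evaluates them for two examples, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{L_\infty}$ is the supremum norm on $[0,T]$. A symbol without an agent index collects the quantities of all agents.

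## II. Problem Statement

A *library* consists of finitely many agent types and link types. A *network* is a finite simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, not necessarily connected, whose vertices and edges carry compatible types. With $\mathcal N_i$ denoting the neighbors of agent $i$, the edge weights satisfy

$$a_{ij}=a_{ji}>0,\qquad \sum_{j\in\mathcal N_i}a_{ij}<1 .\tag{1}$$

For a fixed horizon $T>0$, the central OCP is

$$\min_u\ \sum_{i\in\mathcal V}\Big[V_i(x_i(T))+\int_0^T l_{ii}(x_i)+\tfrac12\bar u_i^\top R_i\bar u_i+\sum_{j\in\mathcal N_i}a_{ij}l_{ij}(x_i,x_j)\,\mathrm dt\Big]\tag{2a}$$

$$\text{s.t.}\quad \dot x_i=f_{ii}(x_i)+B_i(x_i)u_i+\sum_{j\in\mathcal N_i}a_{ij}\big(f_{ij}(x_i,x_j)+B_{ij}(x_i)u_j\big)\tag{2b}$$

$$x_i(0)=x_{i,0}\in\mathcal X_i,\qquad u_i(t)\in[u_i^-,u_i^+],\tag{2c}$$

where $\bar u_i=u_i-u_{i,\mathrm{ref}}$ and $R_i$ is diagonal and positive definite. All functions are continuously differentiable.

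A link type specifies the agent types at its two ends and the functions $f_{ij},f_{ji},B_{ij},B_{ji},l_{ij},l_{ji}$. An agent type specifies the remaining data, including a compact set $\mathcal X_i$ and a nominal initial state $\bar x_{i,0}\in\mathcal X_i$. Every state- or input-coupled problem in [1] takes this form after its coupling functions are rescaled. Thus (1) fixes the total coupling per agent but does not require it to be weak.

*Assumption 1:* There is a constant $C_x$ such that, for all networks and all initial states and controls satisfying (2c), the states exist on $[0,T]$ and $\|x_i\|_{L_\infty}\le C_x$.

Write $w_i=(x_i,u_i,\lambda_i)$, where $\lambda_i$ is the adjoint state, and define

$$\begin{aligned}H_{ii}(w_i)&=l_{ii}+\tfrac12\bar u_i^\top R_i\bar u_i+\lambda_i^\top(f_{ii}+B_iu_i),\\ H_{ij}(w_i,w_j)&=l_{ij}+l_{ji}+\lambda_i^\top(f_{ij}+B_{ij}u_j)+\lambda_j^\top(f_{ji}+B_{ji}u_i).\end{aligned}$$

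For given neighbor trajectories $v_j=(\hat x_j,\hat u_j,\hat\lambda_j)$, the local Hamiltonian is

$$H_i(w_i;v)=H_{ii}(w_i)+\sum_{j\in\mathcal N_i}a_{ij}H_{ij}(w_i,v_j).\tag{3}$$

With $\Pi_i$ denoting the projection onto $[u_i^-,u_i^+]$, the local optimality conditions are

$$\dot x_i=\partial_{\lambda_i}H_i(w_i;v),\qquad x_i(0)=x_{i,0}\tag{4a}$$

$$\dot\lambda_i=-\partial_{x_i}H_i(w_i;v),\qquad \lambda_i(T)=\partial_{x_i}V_i(x_i(T))\tag{4b}$$

$$u_i=\Pi_i\Big(u_{i,\mathrm{ref}}-R_i^{-1}\Big(B_i(x_i)^\top\lambda_i+\sum_{j\in\mathcal N_i}a_{ij}B_{ji}(\hat x_j)^\top\hat\lambda_j\Big)\Big).\tag{4c}$$

OCP (2) has bounded states, compact convex input sets, input-affine dynamics, and a cost that is convex in $u$. Hence an optimum exists, and by the maximum principle it satisfies (4) for all $i$ with $v=w$ [16].

By (1), the right-hand side of (4b) along an optimum is bounded by a network-independent multiple of $1+\max_j\|\lambda_j\|$. Gronwall's inequality therefore gives a network-independent bound $C_\lambda$ on all optimal adjoint states. Let $\mathcal W_i$ be the set of continuous triples $w_i$ with admissible control, $\|x_i\|_{L_\infty}\le C_x$, and $\|\lambda_i\|_{L_\infty}\le C_\lambda$.

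*Assumption 2:* For every network and every $x_0\in\mathcal X$:

a) OCP (2) has a unique optimal solution $w^*(x_0)$;

b) for each agent $i$ and each $v\in\mathcal W$, conditions (4) have at most one solution in $\mathcal W_i$.

Part b) corresponds to the unique-stationary-point condition discussed after [1, Th. 1]. Appendix B verifies both assumptions for the two problem classes named in Section I.

Errors are measured by an arbitrary continuous seminorm $|\cdot|$ on continuous triples, fixed for each agent type. Examples are $\|w_i\|_{L_\infty}$, $\|u_i\|_{L_\infty}$, and the size $\|u_i(0)\|$ of the DMPC control action.

After $k$ neighbor-to-neighbor communication steps, agent $i$ can know at most the initial states $x_0^{[i,k]}$ of the agents within graph distance $k$. The smallest achievable worst-case error is thus

$$E_k=\sup_{\mathcal G,\,i}\ \inf_{\pi}\ \sup_{x_0\in\mathcal X}\big|\pi(x_0^{[i,k]})-w_i^*(x_0)\big|,\tag{5}$$

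where $\pi$ ranges over all maps. Since $\pi$ may depend on $\mathcal G$ and $i$, any centralized offline design is allowed. In particular, (5) covers damped and accelerated iterations, the alternating direction method of multipliers, and any number of the inner fixed-point iterations of [1].

## III. Optimality of the Sensitivity-Based Solution

### A. Sensitivity-Based Algorithm

We compare (5) with the following scheme.

---

**Algorithm 1:** Undamped Sensitivity-Based Iteration.

Initialize $w^{-1}=w^*(\bar x_0)$ offline. For $k=0,1,\dots$, each agent $i$ performs two steps.

1. Compute $w_i^k\in\mathcal W_i$ by solving (4) with $v=w^{k-1}$.
2. Send $w_i^k$ to all $j\in\mathcal N_i$.

---

The iterates exist by Lemma 1 below, and $w_i^k$ is available after $k$ communication steps. In set-point problems, where the nominal optimum is to rest at the origin, the initialization is simply $w^{-1}=0$. The worst-case error of the scheme is

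$$S_k=\sup_{\mathcal G,\,i,\,x_0}\big|w_i^k-w_i^*(x_0)\big|.\tag{6}$$

*Remark 1:* Equation (4b) contains the sensitivity $\partial_{x_i}l_{ji}+(\partial_{x_i}f_{ji})^\top\lambda_j^{k-1}$ evaluated at $(x_j^{k-1},x_i^k)$, whereas [1] evaluates it at $(x_j^{k-1},x_i^{k-1})$. The two agree when the coupling functions are affine in the neighbor's state, as for the Duffing oscillators in [1]. Algorithm 1 is then the method of [1] with exact local solutions and a different initialization. The evaluation at $x_i^k$ is known in static optimization as optimality condition decomposition [17]. It uses the same messages, and Section IV shows that the results can fail without it.

### B. Iterates as Limits of Optimal Solutions

Fix a network $\mathcal G$, an agent $i$, and integers $k\ge0$ and $M\ge1$. We construct an *unfolded network* $\mathcal G_M$. Each of its agents has a label $(j,s)$, with $j\in\mathcal V$ and height $s\in\{-1,\dots,k\}$, and has the type of $j$.

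1. The root has label $(i,k)$.
2. An agent with label $(j,s)$ and $s\ge0$ has $M$ children with label $(j',s-1)$ for each $j'\in\mathcal N_j$. Each child is attached with the link type of $(j,j')$ and weight $a_{jj'}/M$.
3. Each child with label $(j',-1)$ is the agent $j'$ of its own separate copy of $\mathcal G$. All agents in that copy have height $-1$.

The total link weight at an agent with label $(j,s)$ exceeds that at $j$ by at most $1/M$. Hence $\mathcal G_M$ satisfies (1) for large $M$.

For $x_0,y_0\in\mathcal X$, let $[x_0,y_0]$ be the initial state of $\mathcal G_M$ that assigns $x_{j,0}$ to the labels $(j,s)$ with $s\ge0$, and $y_{j,0}$ to the labels $(j,-1)$. All agents of height $-1$ are at distance at least $k+1$ from the root. The root therefore learns nothing about $y_0$ in $k$ steps.

*Lemma 1:* Let Assumptions 1 and 2 hold and set $v^{-1}=w^*(y_0)$. Solving (4) on $\mathcal G$ with initial state $x_0$ and neighbor trajectories $v^{s-1}$ defines a unique $v^s\in\mathcal W$ for each $s\ge0$. If $w^M$ is optimal on $\mathcal G_M$ for the initial state $[x_0,y_0]$, then

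$$\max_p\big\|w_p^M-v_{j(p)}^{s(p)}\big\|_{L_\infty}\to0\qquad(M\to\infty),\tag{7}$$

where $p$ ranges over the agents of $\mathcal G_M$ and $(j(p),s(p))$ is the label of $p$.

*Proof:* By (1), the right-hand sides of (4a) and (4b) are bounded on $\mathcal W$ independently of the network. Optimal states and adjoint states thus have a common Lipschitz constant in $t$, and by (4c) so do optimal controls. By the Arzelà–Ascoli theorem, every sequence of optimal triples of one agent type has a uniformly convergent subsequence. We now use induction on the height.

For height $-1$, take any sequence $M\to\infty$ and select any one copy of $\mathcal G$ in each $\mathcal G_M$. Along a subsequence, the trajectories in the selected copies converge uniformly to some $w$. A copy is joined to the rest of $\mathcal G_M$ by one link of weight at most $1/M$, whose contribution to the integral form of (4) vanishes in the limit. Thus $w$ satisfies the central optimality conditions of $\mathcal G$ with initial state $y_0$.

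By Appendix A, the controls in the copy are within $O(1/M)$ of the optimal cost for the isolated network $\mathcal G$. The cost is continuous under uniform convergence of the controls, so the control in $w$ is optimal. It determines the states through (4a) and the adjoint states through the linear system (4b). Assumption 2a) now gives $w=v^{-1}$. Since the sequence and the selected copies were arbitrary, the convergence is uniform over all agents of height $-1$.

Next, let $s\ge0$ and suppose that the convergence is uniform at height $s-1$. Take any sequence $M\to\infty$ and any agents $p=p(M)$ with label $(j,s)$. Along a subsequence, $w_p^M\to w\in\mathcal W_j$. The Hamiltonian (3) of $p$ is

$$H_{jj}(w_p)+\sum_{j'\in\mathcal N_j}a_{jj'}\,\frac1M\sum_{q}H_{jj'}(w_p,w_q^M)+r_M,\tag{8}$$

where $q$ runs over the $M$ children with label $(j',s-1)$ and $r_M$ comes from the parent, if there is one.

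The term $r_M$ and its first derivatives are $O(1/M)$. All $w_q^M$ in the inner sum converge to $v_{j'}^{s-1}$, uniformly in $q$ and $t$, and the first derivatives of $H_{jj'}$ are uniformly continuous on compact sets. We can therefore pass to the limit in (4c) and in the integral forms of (4a) and (4b). Hence $w$ solves (4) for agent $j$ of $\mathcal G$ with neighbor trajectories $v^{s-1}$.

This proves that $v_j^s$ exists, and Assumption 2b) identifies it with every such limit $w$. The convergence is therefore uniform at height $s$. Finally, any label $(j,s)$ with $s\ge0$ can be chosen as the root, so all iterates exist. ∎

### C. Lower Bound for Nonlinear Systems

Define the largest influence of initial states beyond distance $k$ by

$$\Gamma_k=\sup_{\mathcal G,\,i}\ \sup\big\{|w_i^*(x_0)-w_i^*(y_0)|:\ x_0,y_0\in\mathcal X,\ x_0^{[i,k]}=y_0^{[i,k]}\big\}.$$

*Theorem 1:* For every library and horizon satisfying Assumptions 1 and 2, and every $k\ge0$,

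$$E_k\le S_k\le\Gamma_k\le2E_k.\tag{9}$$

*Proof:* The first inequality holds because $w_i^k$ depends only on $x_0^{[i,k]}$. For the last, a map $\pi$ returns the same output for two initial states that agree within distance $k$. By the triangle inequality, one of its two errors is at least $\frac12|w_i^*(x_0)-w_i^*(y_0)|$.

For the middle inequality, fix $\mathcal G$, $i$, and $x_0$, and apply Lemma 1 twice. For the initial state $[x_0,\bar x_0]$, the trajectories $v^s$ are the iterates of Algorithm 1. The optimal trajectory of the root thus tends to $w_i^k$.

For the initial state $[x_0,x_0]$, we have $v^{-1}=w^*(x_0)$. This solves (4) with itself as neighbor data, so $v^s=w^*(x_0)$ for all $s$ by Assumption 2b). The optimal trajectory of the root now tends to $w_i^*(x_0)$.

The two initial states agree within distance $k$ of the root. Letting $M\to\infty$ gives $|w_i^k-w_i^*(x_0)|\le\Gamma_k$. ∎

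Theorem 1 gives a necessary and sufficient convergence condition: Algorithm 1 converges uniformly over all networks if and only if $\Gamma_k\to0$. If any distributed method converges uniformly, then so does Algorithm 1, with at most twice its worst-case error. Among the horizons covered by the assumptions, neither damping nor any other modification enlarges the set on which convergence is uniform.

*Remark 2:* The lower bound also holds for the expected error of randomized algorithms, since the root's output has the same distribution in both cases. The proof also allows $w^{-1}=w^*(y_0)$ for any $y_0\in\mathcal X$, so (9) covers warm starts from an earlier optimum.

*Remark 3:* Uniqueness of the optimum on $\mathcal G_M$ is not used in Lemma 1. Without Assumption 2a), the lower bound $\frac12|w_i^k-w_i^*(x_0)|$ therefore still follows from any network whose optima at $x_0$ and $\bar x_0$ are unique. This is so even if the competing algorithm only has to approximate the nearest optimum.

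### D. Exact Optimality for Linear-Quadratic Systems

We call a library *linear-quadratic* (LQ) if it meets the following conditions.

- The dynamics are linear, the input bounds are dropped, and $u_{i,\mathrm{ref}}=0$.
- All costs are quadratic forms. The terminal costs and the total running state cost of every network are positive semidefinite.
- $\mathcal X_i=-\mathcal X_i$ and $\bar x_{i,0}=0$.

The central and local problems are then strongly convex in the controls. Their optimality conditions are sufficient and uniquely solvable for every $T$.

*Theorem 2:* For every LQ library, every $T>0$, and every $k\ge0$, we have $E_k=S_k$, where both sides may be infinite.

*Proof:* Only $S_k\le E_k$ needs proof. Fix $\mathcal G$, $i$, and $x_0$, and let $e^s=w^*(x_0)-w^s$. By linearity, $e^{-1}=w^*(x_0)$, and $e^s$ solves (4) with zero initial state and neighbor trajectories $e^{s-1}$.

Temporarily impose input boxes whose interiors contain all control values of $e^{-1},\dots,e^k$. By Appendix B, Lemma 1 applies to this constrained library. For the initial state $[0,x_0]$, uniqueness of the local solutions gives $v^s=e^s$ for $s\le k$.

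By (7), all constraints on $\mathcal G_M$ are inactive for large $M$, so $w^M$ is also the unconstrained optimum. The unconstrained optimum for $[0,-x_0]$ is $-w^M$. The root cannot distinguish these two cases, and hence

$$E_k\ge|w^M_{\mathrm{root}}|\to|e_i^k|.\qquad ∎$$

### E. Extension to Networks of Bounded Degree

The unfolded networks have large degrees. We now show that a fixed degree already forces nearly the same convergence rate. Consider an LQ library whose couplings have no own-state terms, that is,

$$f_{ij}=A_{ij}x_j,\qquad l_{ij}=x_i^\top Q_{ij}x_j .\tag{10}$$

Input couplings remain allowed. Since $H_{ij}$ is now bilinear, the neighbors enter (4) only as forcing terms, and its solution is

$$w_i=Z_ix_{i,0}+\sum_{j\in\mathcal N_i}a_{ij}K_{ij}v_j .\tag{11}$$

The bounded linear operators $Z_i$ and $K_{ij}$ depend only on the types and on $T$. Let $\kappa\ge1$ bound the norms of all $K_{ij}$ on complex-valued continuous triples.

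Let $E_k^\Delta$ be (5) restricted to networks of maximum degree at most $\Delta$. The largest increment of Algorithm 1 is

$$D_k=\sup_{\mathcal G,\,i,\,x_0}|w_i^k-w_i^{k-1}|.$$

*Theorem 3:* For every LQ library satisfying (10) and every $T>0$, there is a constant $C$ such that, for all integers $k\ge0$ and $\Delta>8\kappa^2$,

$$D_{k+1}\le\big(E_k^\Delta\big)^{1-\theta}\big(C(3\kappa)^{k+1}\big)^{\theta},\qquad\theta=\frac4\pi\arctan\sqrt{\frac{8\kappa^2}{\Delta}}.\tag{12}$$

Moreover, let $|\cdot|=\|\cdot\|_{L_\infty}$ and $\rho=\limsup_k D_k^{1/k}$. If $\rho<1$, then $\limsup_kS_k^{1/k}=\rho$ and

$$\rho\Big(\frac{\rho}{3\kappa}\Big)^{\theta/(1-\theta)}\le\limsup_{k\to\infty}\big(E_k^\Delta\big)^{1/k}\le\rho .\tag{13}$$

If $\rho>1$, then $E_k^\Delta=\infty$ for all $k$ once $\Delta$ is large enough.

*Proof:* Put $m=k+1$. By (11), $w_i^m-w_i^{m-1}$ is a weighted sum over the walks of length $m$ starting at $i$. By (1), the weights sum to at most one. There are finitely many sequences of types, and the sets $\mathcal X_j$ are compact. Hence some walk and some initial state $\xi$ of its last agent satisfy

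$$|K_1\cdots K_mZ\xi|\ge D_m .\tag{14}$$

Here $K_\ell$ is the operator by which position $\ell$ of the walk acts on position $\ell-1$. Let $K_\ell'$ be the operator for the reverse direction.

Form the complete $d$-ary tree of depth $m$ whose levels and links carry the successive types of this walk. Give every link the weight $a<1/(d+1)$. Let the leaves start at $\xi$ and all other agents at zero. Set $\zeta=da^2$ and assign the trajectory $(da)^{m-\ell}y_\ell$ to each agent on level $\ell$. The central optimality conditions become

$$\begin{aligned}y_0&=K_1y_1,\\ y_\ell&=K_{\ell+1}y_{\ell+1}+\zeta K_\ell'y_{\ell-1},\qquad 0<\ell<m,\\ y_m&=Z\xi+\zeta K_m'y_{m-1}.\end{aligned}\tag{15}$$

Consider (15) for complex $\zeta$. In the norm $\max_\ell(2\kappa)^{\ell-m}\|y_\ell\|_{L_\infty}$, the linear part of its right-hand side has norm at most $\frac12+2\kappa^2|\zeta|$. This is at most $\frac34$ on the disk $|\zeta|\le\zeta_0:=1/(8\kappa^2)$. The Neumann series therefore gives a solution that is holomorphic near this disk and satisfies

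$$\|y_0(\zeta)\|_{L_\infty}\le4(2\kappa)^m\|Z\xi\|_{L_\infty},\qquad y_0(0)=K_1\cdots K_mZ\xi .\tag{16}$$

Every real $\zeta\in[1/\Delta,\zeta_0]$ is realized by an admissible tree. To see this, choose $d=\lfloor1/\zeta\rfloor-3\ge5$ and $a=\sqrt{\zeta/d}$. The degree satisfies $d+1\le\Delta$. Since $1/\zeta\ge d+3>(d+1)^2/d$, we have $a<1/(d+1)$. Also, $(da)^2=d\zeta\ge1-4\zeta$. The root cannot distinguish $\xi$ from $-\xi$ in $k$ steps, so

$$E_k^\Delta\ge(1-4\zeta)^{m/2}|y_0(\zeta)|,\qquad\zeta\in[1/\Delta,\zeta_0].\tag{17}$$

By the Hahn–Banach theorem, there is a real linear functional $\varphi$, dominated by the seminorm, with $\varphi(y_0(0))=|y_0(0)|$. Extend it complex-linearly and define

$$g(\zeta)=(1-4\zeta)^{m/2}\varphi(y_0(\zeta)).$$

Because $\zeta_0\le1/8$, this function is holomorphic near the disk. By (16), its modulus on the disk is at most $C(3\kappa)^m$, with $C$ independent of $m$ and $\Delta$. By (17), its modulus on the slit $[1/\Delta,\zeta_0]$ is at most $E_k^\Delta$. By (14), $g(0)\ge D_m$.

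We apply the two-constants theorem [18, Sec. 4.3] to the slit disk. It states that a bounded holomorphic function satisfies $|g(0)|\le c_1^\theta c_2^{1-\theta}$ if its modulus is at most $c_1$ on a boundary part of harmonic measure $\theta$ at $0$ and at most $c_2$ on the rest of the boundary.

To compute the harmonic measure of the circle, rescale to the unit disk and put $r=1/(\Delta\zeta_0)$. A disk automorphism that sends $r$ to $0$, followed by a square root, maps the slit disk to the upper half-disk and the origin to $\mathrm i\sqrt r$. At that point the semicircle has harmonic measure $\frac4\pi\arctan\sqrt r$. This proves (12).

If $\rho<1$, the iterates converge uniformly to a solution of the central conditions, which is the optimum. Thus

$$S_k\le\sum_{m>k}D_m,\qquad D_{k+1}\le S_{k+1}+S_k,$$

and so $\limsup_k S_k^{1/k}=\rho$. Taking $k$th roots in (12) and using $E_k^\Delta\le S_k$ gives (13).

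If $\rho>1$ and $\Delta$ is large enough that $(3\kappa)^\theta<\rho$, then (12) implies $\limsup_kE_k^\Delta=\infty$. Since $E_k^\Delta$ is nonincreasing in $k$, it is infinite for every $k$. ∎

Since $\theta\le4\kappa/\sqrt\Delta$, the two bounds in (13) differ by $O(\Delta^{-1/2})$ for a fixed library and horizon.

## IV. Evaluation

The theorems reduce the analysis of all distributed algorithms to that of a single iteration. The following two examples can be evaluated in closed form.

*Cost coupling.* Consider integrators $\dot x_i=u_i$ with $R_i=1$, $l_{ii}=V_i=0$, $l_{ij}=\frac c4(x_i-x_j)^2$, $c>0$, and $\mathcal X_i=[-1,1]$. Measure the error by $|u_i(0)|$ and write $\sigma_i=\sum_ja_{ij}$. The state errors $e_i^k=x_i^*-x_i^k$ satisfy

$$-\ddot e_i^k+c\sigma_ie_i^k=c\sum_{j\in\mathcal N_i}a_{ij}e_j^{k-1},\qquad e_i^k(0)=\dot e_i^k(T)=0 .$$

We have $|e_i^{-1}(t)|\le1$, because clipping the states to $[-1,1]$ does not increase the cost. Define $\eta^{-1}=1$ and $-\ddot\eta^k+c\eta^k=c\eta^{k-1}$, with the same boundary conditions. The comparison principle gives $0\le\eta^k\le\eta^{k-1}$, and therefore

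$$-\ddot\eta^k+c\sigma_i\eta^k\ge c\sigma_i\eta^{k-1}.$$

By induction, $|e_i^k(t)|\le\eta^k(t)$. Both sides vanish at $t=0$, so $|\dot e_i^k(0)|\le\dot\eta^k(0)$. Two agents with $x_0=(1,1)$ attain this bound as $a_{12}\to1$.

Put $\nu_n=(n+\frac12)\pi/T$ and expand $1=\sum_{n\ge0}\frac{2}{\nu_nT}\sin\nu_nt$. Theorem 2 then gives the exact minimax error

$$E_k=S_k=\frac2T\sum_{n=0}^\infty\Big(1+\frac{\nu_n^2}{c}\Big)^{-(k+1)}.\tag{18}$$

Algorithm 1 converges for every horizon. Every algorithm needs at least $\frac{4cT^2}{\pi^2}\ln\frac{2}{\varepsilon T}-1$ steps to guarantee an error $\varepsilon<2/T$.

This example also shows that the factor two in Theorem 1 is sharp. Take $\mathcal X_i=[0,1]$, $\bar x_{i,0}=0$, and the input box $[-cT,cT]$. All optimal and iterated states lie in $[0,1]$, so the box has no effect and $S_k$ is unchanged. Now $e_i^k\ge0$, and the signed control error at $t=0$ lies in $[0,S_k]$. Adding $S_k/2$ to the output halves the worst-case error, so $S_k=2E_k$.

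The evaluation point in Remark 1 matters here. Take two unconstrained agents with weight $a$ and $x_0=(1,-1)$. If the sensitivity is evaluated at $x_i^{k-1}$, the nonzero coefficient of $\sin\nu_0t$ in the error is multiplied by $-3ac/(2\nu_0^2+ac)$ at each step. For $T>\pi/(2\sqrt c)$ and $a$ close to one, that variant diverges, whereas Algorithm 1 attains (18).

*Input coupling.* Consider $\dot x_i=u_i+b\sum_ja_{ij}u_j$ with $b>1$, $R_i=1$, $V_i=\frac12x_i^2$, no running state cost, and $\mathcal X_i=[-1,1]$. Measure the error by $\|w_i\|_{L_\infty}$. With $A=(a_{ij})$, the controls and adjoint states are constant in time and obey

$$u^k=-\lambda^k-bA\lambda^{k-1},\qquad\lambda^k=x_0+T(u^k+bAu^{k-1}).\tag{19}$$

It follows that $\lambda^k-\lambda^{k-1}=\gamma_kA^kx_0$, where

$$\sum_{k\ge0}\gamma_kz^k=\frac1{1+T(1+bz)^2}.$$

For $k\ge1$, the control increment is $-(\gamma_k+b\gamma_{k-1})A^kx_0$ and the state increment is $(t/T)\gamma_kA^kx_0$. The entries of $A^kx_0$ have supremum one in absolute value over all networks and initial states. The poles $(-1\pm\mathrm i/\sqrt T)/b$ of the generating function thus give

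$$\rho=b\sqrt{T/(1+T)}.$$

For $T<1/(b^2-1)$, this is the best convergence factor of any distributed algorithm. For $T>1/(b^2-1)$, Theorem 3 shows that no fixed number of steps gives a bounded error, even at some fixed maximum degree. This happens although every instance is strongly convex.

Finally, damp each iterate by replacing $w^k$ with $(1-\epsilon)w^k+\epsilon w^{k-1}$. For an eigenvalue $\mu\in(-1,1)$ of $A$, the undamped recursion (19) has the eigenvalues $b\mu(-T\pm\mathrm i\sqrt T)/(1+T)$. Their real parts are below one if $T<1/(b-1)$. The damped scheme then converges on each network for $\epsilon$ close to one. Damping therefore extends the admissible horizon by a factor of $b+1$ on individual networks, in line with the observations in [1]. On the added range, however, the number of steps necessarily grows with the network.

## V. Conclusion

Under the stated boundedness and uniqueness assumptions, the iterates of Algorithm 1 are limits of optimal trajectories of other networks built from the same components. Its worst-agent error over all such networks is consequently within a sharp factor of two of the best achievable one. For the unconstrained convex LQ libraries considered here, it is exactly optimal. In this worst-case sense, its convergence rate and any horizon restriction are properties of the problem.

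Larger gains require a restricted family of graphs, a weaker error criterion, or a number of steps that depends on the network size. A bounded-degree version of Theorem 1 for nonlinear systems remains open, as does the sharpness of the order $\Delta^{-1/2}$ in (13).

## Appendix A: Removal of a Weak Link

Let Assumption 1 hold and delete one link of weight at most $1/M$ from a network. Apply the same admissible control before and after the deletion. Denote the states by $x$ and $x'$, the costs by $J$ and $J'$, and put $e(t)=\sum_p\|x_p(t)-x_p'(t)\|$.

All functions in (2) are bounded and Lipschitz for $\|x_p\|\le C_x$ and admissible inputs. By (1),

$$\sum_p\sum_{q\in\mathcal N_p}a_{pq}\big(\|x_p-x_p'\|+\|x_q-x_q'\|\big)\le2e .$$

Summing over the agents therefore gives

$$e(t)\le L\int_0^t\Big(e+\frac1M\Big)\mathrm d\tau,\qquad|J-J'|\le Le(T)+L\int_0^T\Big(e+\frac1M\Big)\mathrm d\tau,$$

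where $L$ is independent of the network and the control. Gronwall's inequality yields $|J-J'|\le C'/M$, with $C'$ equally independent of both. A minimizer of $J$ is thus within $2C'/M$ of the minimum of $J'$.

If the deletion separates a component, then $J'$ is the sum of two independent costs. The restriction of the minimizer to that component is then within $2C'/M$ of the component's optimal cost.

## Appendix B: Sufficient Conditions for Assumptions 1 and 2

First, let the dynamics be linear, and let the terminal costs and the total running state cost of each network be convex. Gronwall's inequality for $\max_i\|x_i\|$ gives Assumption 1 for every $T$. The central cost is strictly convex in $u$, which gives Assumption 2a). Conditions (4) are the sufficient optimality conditions of a local OCP that is strictly convex in $u_i$. They therefore have at most one solution among all continuous triples, which gives Assumption 2b).

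Second, let the library be nonlinear with locally Lipschitz first derivatives. Choose $C_x$ larger than the norm of every admissible initial state. By (1), the velocities are uniformly bounded as long as $\max_i\|x_i\|\le C_x$. Assumption 1 thus holds for all small $T$, with common constants $C_x$ and $C_\lambda$.

Take two solutions in $\mathcal W$ of either the central or the local conditions with the same data. Let $\delta_x,\delta_u,\delta_\lambda$ be their largest differences over agents and time. From (1) and (4),

$$\delta_u\le L(\delta_x+\delta_\lambda),\qquad\delta_x\le LT(\delta_x+\delta_u),\qquad\delta_\lambda\le L\delta_x+LT(\delta_x+\delta_u+\delta_\lambda),$$

with $L$ independent of the network and of small $T$. The sum of the three differences is therefore at most $O(T)$ times itself, and it vanishes for small $T$. This gives Assumption 2.
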